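\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\La}{\mathcal L_\alpha}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Bounding extreme events over a long time horizon\\ can require exponential degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Occupation measure methods bound the norm of trajectories of a polynomial system by searching for a polynomial auxiliary function. This work studies how the degree of that function in the state must grow with the time horizon $T$ when its dependence on time is left free. For the logistic equation started in the unit interval, the least degree that certifies a fixed bound above the extreme value is $\Theta(T)$. For two uncoupled copies started in the unit square, it is $e^{\Theta(T)}$. The exponential growth persists on an open set of two-species Lotka--Volterra systems with stable coexistence. Dimension two and a quadratic vector field are the minimal setting for it: scalar systems need degree $O(T^2)$, and affine systems need bounded degree. We then apply the lower bound to the discounted reachability tests of Sehnalov\'a and Korda. On these Lotka--Volterra systems, the relaxation of order $k$ certifies a fixed bound only up to time $O(\log k)$, however the discount factor is chosen. This is the exact worst-case order, since time $\Omega(\log k)$ is attained for every polynomial system and every bound above its extreme value.
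\end{abstract}

\section{Introduction}
A basic question about a dynamical system is how far its trajectories can move from the origin. We consider
\begin{equation}\label{eq:system}
\dot x(t)=f(x(t)),\qquad x(0)\in\X_0\subset\R^n,
\end{equation}
with $f$ polynomial and $\X_0$ a nonempty compact semialgebraic set, and its extreme value
\[
p^*=\sup_{x(0)\in\X_0,\ t\ge0}\|x(t)\|.
\]

Convex methods bound $p^*$ through auxiliary functions that do not increase along trajectories \cite{PJ,FG}, or dually through occupation measures \cite{MHS}. These methods are sharp on a compact state space and a finite time interval. Scalar systems have been treated without an a priori state bound in \cite{S}. To reach the infinite horizon, Sehnalov\'a and Korda \cite{SK} compactify the state, replace time by a clock $s=e^{-\alpha t}$, and discount Liouville's equation at the rate $\alpha$. They obtain reachability tests with no relaxation gap, which they approximate by the moment-SOS hierarchy. They leave open how the results depend on $\alpha$, and whether $\alpha$ should be chosen adaptively.

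A test with discount factor $\alpha$ and threshold $\delta$ excludes an extreme event up to time $\alpha^{-1}\log(1/\delta)$. The question is therefore how far into the future a relaxation of order $k$ can see. We show that in the worst case the answer is $\Theta(\log k)$, even with the best $\alpha$. No other clock can improve this, because the obstruction applies to auxiliary functions with \emph{arbitrary} dependence on time. It is already present in the system
\begin{equation}\label{eq:product}
\dot x_1=x_1(1-x_1),\qquad \dot x_2=x_2(1-x_2),\qquad \X_0=[0,1]^2 .
\end{equation}
For either equation alone, a fixed bound above the extreme value can be certified on $[0,T]$ with degree $O(T)$. For the two together, every such bound needs degree $e^{\Omega(T)}$.

Earlier quantitative results are of three kinds. Convergence rates for occupation measure hierarchies \cite{KHJ,STL} are upper bounds on the order, for a fixed horizon or discount factor. They combine polynomial approximation with an effective Positivstellensatz such as \cite{BM}, and our upper bound for the hierarchy follows the same scheme. Lower bounds for the static hierarchy, from Stengle \cite{St} to the optimal rates announced in \cite{TB}, measure the cost of writing a given positive polynomial with sums of squares. Finally, polynomial Lyapunov functions may fail to exist \cite{AKP} or may need large degree \cite{AJ}. Recently, degree exponential in a stability ratio was shown to be necessary along suitable families of vector fields \cite{ZZG}. Those obstructions concern functions that do not depend on time. In our lower bound the system and the level to be certified are fixed, positivity costs nothing, and time dependence is unrestricted. We know of no earlier bound of this kind for extreme values. The fact that a conjunction of two easy problems can need high degree has a Boolean analogue in the threshold degree of an intersection of halfspaces \cite{Sh}, although the proofs are unrelated.

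The proof rests on three observations. First, the magnitude of a certificate increases forward in time along trajectories from $\X_0$, and backward in time along trajectories that escape. Second, Markov's inequality lets us pass from one kind of trajectory to the other across an invariant axis, at the cost of a constant factor. Going forward on one side and backward on the other, we find that the maximum of the certificate on a thin strip along the axis is nearly attained in a much smaller box at the origin. Third, this cannot happen for both axes. The reason is a logarithmic convexity property of Taylor coefficients, as in Hadamard's three-circle theorem.

\subsection{Outline}
Section~\ref{sec:problem} defines the certificates and recalls the relaxations of \cite{SK}. Section~\ref{sec:lower} proves the exponential lower bound. Section~\ref{sec:upper} gives the upper bounds, with the scalar case deferred to the appendix. Section~\ref{sec:discount} determines what can be gained from the discount factor.

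\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\X_R$ for the closed ball of radius $R$ about the origin. We put $b^+=\max\{b,0\}$, $b^-=\max\{-b,0\}$ and
\[
w(x)=(1+\|x\|^2)^{-1/2}.
\]
The flow of the vector field under discussion is $\Phi_t$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system and on the level to be certified. They never depend on the horizon $T$, the degree $d$ or the order $k$. We use Markov's inequality in the form $\max_I|P'|\le 2d^2|I|^{-1}\max_I|P|$, for a polynomial $P$ of degree at most $d$ and an interval $I$ of length $|I|$ \cite{Ch}.

\section{Problem statement}\label{sec:problem}

\begin{definition}[Certificate]\label{def:cert}
A certificate of level $R$ and horizon $T$ for a vector field $F$ and the initial set $\X_0$ is a function $V\in C^1([0,T]\times\R^n)$ such that
\begin{align}
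V(0,x)&\le0 &&\text{for }x\in\X_0,\label{c1}\\
\partial_tV+F\cdot\nabla_xV&\le0 &&\text{on }[0,T]\times\X_R,\label{c2}\\
V(t,x)&>0 &&\text{for }t\in[0,T],\ \|x\|=R.\label{c3}
\end{align}
For $F=f$ and fixed $R>p^*$, we let $D(T)$ be the least $d$ for which there is a certificate such that every $V(t,\cdot)$ is a polynomial of degree at most $d$.
\end{definition}

By \eqref{c2}, $V$ is nonincreasing along a trajectory as long as that trajectory stays in $\X_R$. A certificate thus proves that no trajectory from $\X_0\cap\X_R$ meets the sphere of radius $R$ up to time $T$. The finite-horizon methods of \cite{FG,MHS} on $\X_R$ search for a polynomial $v\ge\|x\|^2$ satisfying \eqref{c2}, and return the bound $\gamma=\max_{\X_0}v(0,\cdot)$ on $\|x\|^2$. If $\gamma<R^2$, then $v-\gamma$ is a certificate. Hence these methods need degree at least $D(T)$ to improve on the trivial bound $R^2$.

We now recall the construction of \cite{SK}. The map $h(x)=(w(x)x,w(x))$ sends $\R^n$ into the hemisphere $\B=\{y=(z,w):\|y\|=1,\ w\ge0\}$. It carries $\X_0$ to a set $\Y_0$, and it carries the rescaled field $w^{m-1}f$, where $m=\max\{1,\deg f\}$, to a polynomial field $f_{\rm p}$. A level $r\in(0,1)$ corresponds to the radius $R=\sqrt{r/(1-r)}$, and $r^*$ denotes the level corresponding to $p^*$. Put
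\[
\B_r=\{y\in\B:\|z\|^2\le r\},\qquad \mathcal T_r=\{y\in\B:\|z\|^2\ge r\},
\]
\[
\La\phi=-\alpha s\,\partial_s\phi+f_{\rm p}\cdot\nabla_y\phi-\alpha\phi .
\]
The reachability test maximizes $\mass\nu_{\rm T}$ over nonnegative measures $\mu_0$, $\nu$, $\nu_{\rm T}$, supported on $\{1\}\times\Y_0$, $[0,1]\times\B_r$ and $[0,1]\times\mathcal T_r$ respectively, subject to $\mass\mu_0=1$ and
\begin{equation}\label{eq:liouville}
\int\La\phi\,d\nu+\int\phi\,d\mu_0-\int\phi\,d\nu_{\rm T}=0
\end{equation}
for all test functions $\phi$. Its moment relaxation of order $k$ uses moments of degree at most $2k$ and imposes \eqref{eq:liouville} for the monomials that fit within this degree. We denote the value of the relaxation by $\beta_k(r,\alpha)$. As in \cite{SK}, the descriptions of the supports are assumed to be Archimedean.

A trajectory that first meets $\mathcal T_r$ at the rescaled time $t$ gives $\beta_k(r,\alpha)\ge e^{-\alpha t}$. So the relaxation excludes this event before time $\alpha^{-1}\log(1/\beta_k(r,\alpha))$. We call
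\[
H_k(r)=\sup_{\alpha>0}\ \frac1\alpha\log\frac1{\beta_k(r,\alpha)}
\]
the \emph{certified horizon}. It accounts for every strategy of choosing $\alpha$.

\subsection{Illustrative examples}

\begin{example}[One species]\label{ex:one}
For $\dot x=x(1-x)$, the set $\X_0=[0,1]$ is invariant and $p^*=1$. Negative initial conditions blow up. We will see that $D(T)=\Theta(T)$ for every $R>1$.
\end{example}

\begin{example}[Two uncoupled species]
For \eqref{eq:product}, the square is invariant and $p^*=\sqrt2$. One might try to add two certificates from Example~\ref{ex:one}. However, at a point with $x_1<0<x_2<1$, the negative value of the second can outweigh the positive value of the first. The results below show that no construction of subexponential degree avoids this difficulty.
\end{example}

\begin{example}[Two interacting species]\label{ex:lv}
More generally, consider the Lotka--Volterra system
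\begin{equation}\label{eq:lv}
\dot x_1=a_1x_1(1-x_1-b_1x_2),\qquad \dot x_2=a_2x_2(1-x_2-b_2x_1),
\end{equation}
under the classical conditions for stable coexistence,
\begin{equation}\label{eq:coexist}
a_1,a_2>0,\qquad b_1<1,\qquad b_2<1,\qquad b_1b_2<1 .
\end{equation}
This open set of parameters includes competitive, mutualistic and predator--prey interactions. The numbers $A_i=(1+b_i^-)/(1-b_1^-b_2^-)$ satisfy $A_1=1+b_1^-A_2$ and $A_2=1+b_2^-A_1$. Therefore $[0,A_1]\times[0,A_2]$ is forward invariant, and $p^*<\infty$ for $\X_0=[0,1]^2$.
\end{example}

\section{Lower bound on the degree}\label{sec:lower}
In this section $f$ is the field \eqref{eq:lv} and \eqref{eq:coexist} holds. We treat the original and the compactified coordinates together. To this end, let $F=\omega f$ with $\omega=1$ or $\omega=w$, and let $\F_d$ be the space of functions on $\R^2$ that are polynomials of degree at most $d$ in $x_1$, $x_2$ and $w(x)$.

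\begin{theorem}[Exponential degree]\label{thm:lower}
Assume \eqref{eq:coexist} and fix $\bar R\ge\sqrt2$. There is a constant $C$, depending only on $a_1,a_2,b_1,b_2,\bar R$, with the following property. Let $0\le\varepsilon<1$, $\X_0\supset[\varepsilon,1]^2$ and $\sqrt2\le R\le\bar R$. Suppose that $f$ or $wf$ has a certificate of level $R$ and horizon $T$ with $V(t,\cdot)\in\F_d$ for all $t$, where $d\ge1$. Then
\[
\min\{T,\log(1/\varepsilon)\}\le C\log(2d),
\]
with the convention $\log(1/0)=\infty$.
\end{theorem}

For the unit square this gives $d\ge\frac12e^{T/C}$. The case $\varepsilon>0$ shows that exact contact between $\X_0$ and the axes is not essential. If $\X_0=[\varepsilon,1]^2$, then every horizon $T\ge\log(1/\varepsilon)$ still requires $d\ge\frac12\varepsilon^{-1/C}$.

\subsection{Two polynomial inequalities}

\begin{proposition}\label{prop:markov}
There is an absolute constant $C_0$ such that the following holds for $d\ge1$, $M\ge C_0d^3$ and $g\in\F_d$.
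\begin{enumerate}
\item[(a)] Let $I\subset\X_2$ be a segment of length $\ell$. Let $I'\subset I$ be a subsegment such that every point of $I$ is within distance $\ell/(2M)$ of $I'$. Then $\max_I|g|\le2\max_{I'}|g|$.
\item[(b)] Let $\rho_1,\rho_2,\sigma\in(0,1]$, and let $\theta_1,\theta_2\ge0$ satisfy $\theta_1+\theta_2=1$. Suppose that $|g|\le S$ on both strips $[0,\rho_1]\times[0,1]$ and $[0,1]\times[0,\rho_2]$. Then
\[
|g(x)-g(0)|\le\sigma S\qquad\text{whenever }|x_i|\le\sigma\rho_i^{\theta_i}/M\text{ for }i=1,2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write the line through $I$ as $x^0+\xi e$ with $\|e\|=1$ and $x^0\cdot e=0$, and put $b=1/w(x^0)\in[1,\sqrt5]$. The substitution $\xi=2bv/(1-v^2)$ gives $w=(1-v^2)/(b(1+v^2))$. Hence
\[
g=\frac{N(v)}{(1-v^4)^d},\qquad \deg N\le4d .
\]
The segment $I$ corresponds to an interval $J\subset[-2/3,2/3]$, and $d\xi/dv$ lies between two positive absolute constants there. The logarithmic derivative of $(1-v^4)^d$ has modulus at most $2d$ on $J$. Every point of $J$ therefore lies in a subinterval of length $|J|/d$ on which this denominator varies by a factor of at most $e^3$. Markov's inequality for $N$ on that subinterval gives
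\[
|dg/dv|\le\bigl(32e^3d^3/|J|+2d\bigr)\max_I|g| .
\]
For $C_0$ large, it follows that $|dg/d\xi|\le(M/\ell)\max_I|g|$ on $I$. Thus $\max_I|g|\le\max_{I'}|g|+\frac12\max_I|g|$.

(b) Substitute $x=2u/(1-\|u\|^2)$ with $\|u\|<1$. Then $w=(1-\|u\|^2)/(1+\|u\|^2)$ and
\[
g=\frac{N(u)}{(1-\|u\|^4)^d},\qquad N(u)=\sum_{i,j}n_{ij}u_1^iu_2^j,\qquad\deg N\le4d .
\]
For $u\in[0,1/3]^2$ we have $0\le x_i\le3u_i$. So $|N|\le S$ on $[0,\rho_1/3]\times[0,1/3]$ and on $[0,1/3]\times[0,\rho_2/3]$. Put $K=96d^2$. Repeated use of Markov's inequality on these two boxes gives
\[
|n_{ij}|\le\frac{SK^{i+j}}{i!\,j!}\,\rho_1^{-i},\qquad |n_{ij}|\le\frac{SK^{i+j}}{i!\,j!}\,\rho_2^{-j}.
\]
Taking the geometric mean of the two bounds with weights $\theta_1,\theta_2$, we get
\[
|n_{ij}|\le\frac{SK^{i+j}}{i!\,j!}\,\rho_1^{-\theta_1i}\rho_2^{-\theta_2j}.
\]
Now let $x$ be as in the statement. Since $|u_i|\le|x_i|/2$, summation yields $|N(u)-N(0)|\le S(e^{\sigma K/M}-1)$. For $C_0$ large, this is at most $\sigma S/2$, and also $1\le(1-\|u\|^4)^{-d}\le1+\sigma/4$. As $g(0)=N(0)$ and $|N(u)|\le2S$, the claim follows.
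\end{proof}

\subsection{Trajectories near an axis}
Put $\lambda_i=a_i(1-b_i)>0$. Thus $\lambda_2$ is the growth rate of $x_2$ at the equilibrium $(1,0)$ of $f$, whereas its growth rate at the origin is $a_2$.

\begin{proposition}\label{prop:edge}
There are constants $M_0$ and $C_1$, depending only on $a_1,a_2,b_1,b_2,\bar R$, such that the following holds for $M\ge M_0$, $\eta=1/(4M)$ and $\tau\ge0$.
\begin{enumerate}
\item[(a)] If $x\in[\eta,1]\times[0,M^{-C_1}e^{-\lambda_2\tau}]$, then $\Phi_t(x)\in[0,1+\eta]\times[0,\eta^3]$ for $0\le t\le\tau$.
\item[(b)] If $x\in[\eta,1-\eta]\times[-\eta^2,-\eta^3]$, then its backward trajectory stays in $[0,1]\times[-\eta^2,0]$, and
\[
|\Phi_{-\tau}(x)_i|\le M^{C_1}e^{-a_i\tau},\qquad i=1,2 .
\]
\item[(c)] For $x$ as in (b) and $\sqrt2\le R\le\bar R$, the forward trajectory meets the sphere of radius $R$ within time $C_1\log M$.
\end{enumerate}
The same statements hold with the two indices exchanged.
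\end{proposition}

\begin{proof}
Take $M_0$ so large that $\eta\le1/10$ and $|b_i|\eta\le1/2$. Put $\gamma=a_2b_2/a_1$. The axes are invariant, so the coordinates keep their signs.

(a) While $0\le x_2\le\eta^3$, we have $|b_1x_2|\le\eta/2$, and $x_1$ cannot leave $[\eta,1+\eta]$. Since $0<\omega\le1$ and $b_1b_2<1$,
\[
\frac{d}{dt}\bigl(x_2x_1^{-\gamma}\bigr)=\omega\bigl(\lambda_2-a_2(1-b_1b_2)x_2\bigr)x_2x_1^{-\gamma}\le\lambda_2\,x_2x_1^{-\gamma}.
\]
Hence $x_2(t)\le(2/\eta)^{|\gamma|}e^{\lambda_2t}x_2(0)$. For $C_1$ large, the right-hand side is less than $\eta^3$ on $[0,\tau]$, which proves (a).

(b) On the rectangle $[0,1-\eta]\times[-\eta^2,0]$ we have $\omega\ge1/2$. With $q=1-\eta/2$, it follows that
\[
\dot x_1\ge\tfrac12a_1x_1(q-x_1)\ge0,\qquad \frac{d}{dt}|x_2|\ge\tfrac12a_2(1-b_2^+)|x_2| .
\]
Both $x_1$ and $|x_2|$ decrease in backward time, so the backward trajectory stays in this rectangle. The quantity $x_1/(q-x_1)$ is at most $2/\eta$ initially, and its logarithmic derivative is at least $a_1q/2\ge a_1/4$. Therefore
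\[
x_1(-t)\le\min\{1,(2/\eta)e^{-a_1t/4}\},\qquad|x_2(-t)|\le e^{-ct},
\]
and so $\int_0^\infty\|x(-t)\|\,dt\le C\log M$. For both choices of $\omega$, we have $\bigl|\frac{d}{dt}\log|x_i|-a_i\bigr|\le C\|x\|$ on the rectangle. Integrating this over $[-\tau,0]$ proves (b).

(c) Fix $\zeta>0$ with $b_2^+(1+\zeta)<1$. On the quadrant $x_1>0>x_2$, put
\[
E=\log|x_2|-\gamma\log(x_1+\zeta),\qquad\vartheta=\frac{x_1}{x_1+\zeta}\in[0,1].
\]
Using $x_1(1-\vartheta)=\zeta\vartheta$, we compute
\[
\dot E=\omega a_2\bigl(1-b_2(1+\zeta)\vartheta+(1-b_1b_2\vartheta)|x_2|\bigr)\ge\omega a_2\bigl(1-b_2^+(1+\zeta)\bigr).
\]
Inside $\X_{\bar R}$ we thus have $\dot E\ge c$ and $E\le C$. Initially $E\ge3\log\eta-C$, so the trajectory leaves $\X_R$ within time $C\log M$.

The hypotheses \eqref{eq:coexist} are symmetric in the two indices, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

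\paragraph{Choice of scales} By \eqref{eq:coexist},
\[
\kappa:=\frac{a_1}{\lambda_1}+\frac{a_2}{\lambda_2}=1+\frac{1-b_1b_2}{(1-b_1)(1-b_2)}>1 .
\]
Put $\theta_i=a_i/(\kappa\lambda_i)$, so that $\theta_1+\theta_2=1$. Set
\[
M=\max\{C_0d^3,M_0,64\},\quad\eta=\frac1{4M},\quad\tau=C_2\log M,\quad\rho_i=M^{-C_1}e^{-\lambda_i\tau},
\]
where $C_2$ is defined by $C_2(1-1/\kappa)\min\{a_1,a_2\}=2C_1+2$. Since $\rho_i^{\theta_i}\ge M^{-C_1}e^{-a_i\tau/\kappa}$, this choice gives
\begin{equation}\label{eq:scales}
M^{C_1}e^{-a_i\tau}\le\frac{\rho_i^{\theta_i}}{64M},\qquad i=1,2 .
\end{equation}
Each $\rho_i$ is a fixed negative power of $M$, and $\log M\le C\log(2d)$. It therefore suffices to derive a contradiction from
\begin{equation}\label{eq:contra}
T\ge\tau+C_1\log M\qquad\text{and}\qquad\varepsilon\le\frac{\min\{\rho_1,\rho_2\}}{64M}.
\end{equation}
Let $g=V(0,\cdot)$, and let $S$ be the maximum of $|g|$ over the union of the strips $[0,\rho_1]\times[0,1]$ and $[0,1]\times[0,\rho_2]$. After exchanging the indices if necessary, we may assume that $S$ is attained on the second strip.

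\paragraph{Forward in time} Apply Proposition~\ref{prop:markov}(a) to a horizontal segment and then to a vertical one. This gives a point
\[
p\in[\eta,1]\times[\eta\rho_2,\rho_2]\qquad\text{with}\qquad|g(p)|\ge S/4 .
\]
By \eqref{eq:contra}, $p\in\X_0$. By Proposition~\ref{prop:edge}(a), its trajectory stays in $[0,1+\eta]\times[0,\eta^3]\subset\X_R$ up to time $\tau$. Conditions \eqref{c1} and \eqref{c2} yield
\[
V(\tau,\Phi_\tau(p))\le g(p)\le-S/4 .
\]

\paragraph{Crossing the axis} Apply Proposition~\ref{prop:markov}(a) twice to $V(\tau,\cdot)$, starting from the point $\Phi_\tau(p)$. In the horizontal direction use $[\eta,1-\eta]\subset[0,1+\eta]$. In the vertical direction use $[-\eta^2,-\eta^3]\subset[-\eta^2,\eta^3]$. We obtain a point
\[
q\in[\eta,1-\eta]\times[-\eta^2,-\eta^3]\qquad\text{with}\qquad|V(\tau,q)|\ge S/16 .
\]
By Proposition~\ref{prop:edge}(c) and \eqref{eq:contra}, the trajectory that is at $q$ at time $\tau$ meets the sphere of radius $R$ no later than time $T$. Conditions \eqref{c2} and \eqref{c3} then force $V(\tau,q)>0$.

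\paragraph{Backward in time} Let $x^*=\Phi_{-\tau}(q)$. The trajectory from $x^*$ to $q$ lies in $\X_R$ by Proposition~\ref{prop:edge}(b). Hence $g(x^*)\ge V(\tau,q)$, and so
\begin{equation}\label{eq:large}
g(x^*)>0\qquad\text{and}\qquad g(x^*)\ge S/16 .
\end{equation}

\paragraph{Comparison at the origin} By Proposition~\ref{prop:edge}(b), \eqref{eq:scales} and \eqref{eq:contra}, both $x^*$ and $(\varepsilon,\varepsilon)$ lie in the box $|x_i|\le\rho_i^{\theta_i}/(64M)$. Since $(\varepsilon,\varepsilon)\in\X_0$, Proposition~\ref{prop:markov}(b) with $\sigma=1/64$ gives
\[
g(x^*)\le g(\varepsilon,\varepsilon)+S/32\le S/32 .
\]
This contradicts \eqref{eq:large}, whether $S>0$ or $S=0$.\qed

\section{Upper bounds on the degree}\label{sec:upper}
We return to a general system \eqref{eq:system}. The next result shows that the growth in Theorem~\ref{thm:lower} is the worst possible, up to the constant in the exponent. It also shows that this growth cannot occur in a lower dimension or for a field of lower degree.

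\begin{theorem}\label{thm:upper}
Let $p^*<R<\infty$ and $T\ge1$.
\begin{enumerate}
\item[(a)] For every polynomial system, $D(T)\le Ce^{CT}$.
\item[(b)] If $\X_0$ is a single point, or if $f$ is affine, then $D(T)\le C$.
\item[(c)] If $n=1$, then $D(T)\le CT^2$. If in addition all real zeros of $f$ are simple, then $D(T)\le CT$. In Example~\ref{ex:one}, also $D(T)\ge cT$ for all large $T$.
\end{enumerate}
\end{theorem}

Part (a) uses the following approximation of the distance to an invariant set. We will need it again in Section~\ref{sec:discount}.

\begin{proposition}\label{prop:dist}
Let $F$ be a polynomial vector field, let $K$ be a nonempty compact forward invariant set, and let $Q\supset K$ be a cube. There are constants $L,C$ such that, for every $\epsilon\in(0,1)$, some polynomial $P$ of degree at most $C\epsilon^{-2}$ satisfies on $Q$
\[
\epsilon\le P-\dist(\cdot,K)\le C\epsilon,\qquad F\cdot\nabla P\le LP-\epsilon,\qquad\|\nabla P\|\le C .
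\]
\end{proposition}

\begin{proof}
Let $L\ge1$ be a Lipschitz constant of $F$ on the $1$-neighbourhood of $Q$, and put $\varrho=\dist(\cdot,K)$. Suppose that $\varrho$ is differentiable at a point $x\notin K$ of this neighbourhood, and let $x'$ be a nearest point of $K$. Then $\nabla\varrho(x)=(x-x')/\|x-x'\|$, and invariance gives $F(x')\cdot(x-x')\le0$. Hence $F\cdot\nabla\varrho\le L\varrho$ almost everywhere on the neighbourhood.

Mollifying $\varrho$ at scale $\epsilon$ gives a $1$-Lipschitz function $\psi$ with second derivatives $O(1/\epsilon)$. On $Q$ it satisfies $|\psi-\varrho|\le\epsilon$ and $F\cdot\nabla\psi\le L\psi+L\epsilon$. By the multivariate Jackson theorem \cite{BBL}, a $C^2$ function with compact support can be approximated in $C^1(Q)$ by polynomials of degree $N$, with error at most $C/N$ times its $C^2$ norm. Apply this to $\psi$ times a fixed cutoff, with $N=\lceil C\epsilon^{-2}\rceil$. We get a polynomial $P_0$ within $\epsilon$ of $\psi$ in $C^1(Q)$, and therefore $F\cdot\nabla P_0\le LP_0+C'\epsilon$ for a constant $C'$. Take $P=P_0+(C'+3)\epsilon$.
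\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Apply Proposition~\ref{prop:dist} to $f$, with $K$ the closure of the reachable set and $Q\supset\X_R$. The function $V=e^{-Lt}P-C\epsilon$ is a certificate as soon as $C\epsilon<e^{-LT}(R-p^*)$.

(b) Suppose that $\X_0$ is a point with trajectory $\bar x(t)$. Take $V=e^{-2Lt}\|x-\bar x(t)\|^2$, where $L$ is a Lipschitz constant of $f$ on $\X_R$.

Now let $f$ be affine. The closed convex hull $K$ of the reachable set is forward invariant, and we may assume that it is not a point. Let $K'$ be its dilation by a factor $1+\epsilon$ about a relative interior point, where $(1+2\epsilon)p^*<R$. Since the flow is affine, trajectories from $K'$ have norm at most $(1+2\epsilon)p^*$.

In the affine hull $E$ of $K$, choose a polytope contained in $K'$ whose relative interior contains $K$. We can write it as $\{\ell_j\le1\text{ for all }j\}$, with affine functions $\ell_j$ scaled so that $|\ell_j|<1$ on $K$. Fix an integer $m$ with $\sum_j\ell_j^{2m}\le1$ on $K$. Let $\pi$ be the orthogonal projection onto $E$, and put
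\[
g_N(x)=\sum_j\ell_j(\pi x)^{2m}-1+N\|x-\pi x\|^2 .
\]
The set $\{g_N\le0\}$ contains $K$ and lies within distance $N^{-1/2}$ of $K'$. For $N$ large, depending on $T$, trajectories from this set stay in the open ball of radius $R$ up to time $T$. Then $V(t,\cdot)=g_N\circ\Phi_{-t}$ is a certificate of degree at most $2m$.

Part (c) is proved in the appendix.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} combine to give the separation announced in the introduction.

\begin{corollary}
For Example~\ref{ex:one} and any $R>1$, we have $D(T)=\Theta(T)$ as $T\to\infty$. For the product \eqref{eq:product}, and more generally for \eqref{eq:lv} under \eqref{eq:coexist} with $\X_0=[0,1]^2$, we have $D(T)=e^{\Theta(T)}$ for any $R>p^*$.
\end{corollary}

\section{Influence of the discount factor}\label{sec:discount}

\begin{theorem}[Certified horizon]\label{thm:horizon}
\leavevmode
\begin{enumerate}
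\item[(a)] Consider \eqref{eq:lv} under \eqref{eq:coexist} with $\X_0=[0,1]^2$, and fix $\bar r<1$. There is a constant $C$ such that
\[
\beta_k(r,\alpha)\ge(2k)^{-C\alpha}
\]
for all orders $k$, all $r\in(0,\bar r]$ and all $\alpha>0$. Equivalently, $H_k(r)\le C\log(2k)$.
\item[(b)] For every polynomial system with $p^*<\infty$ and every $r\in(r^*,1)$, there is $c>0$ such that $H_k(r)\ge c\log k$ for all large $k$.
\end{enumerate}
In particular, $H_k(r)=\Theta(\log k)$ for the systems in (a) and every $r\in(r^*,1)$.
\end{theorem}

\begin{proof}
(a) If $r\le2/3$, then $h(1,1)\in\Y_0\cap\mathcal T_r$ and $\beta_k\ge1$. We may therefore assume that $R\ge\sqrt2$ and $\beta_k<1$. Fix $\delta\in(\beta_k,1)$.

Let $\Pi$ be the space of test functions used at order $k$; it contains the constants. Let $\Lambda$ be the set of triples $(\mu_0,\nu,\nu_{\rm T})$ of nonnegative measures with the prescribed supports such that
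\[
\mass\mu_0=1,\qquad\alpha\mass\nu+\mass\nu_{\rm T}=1 .
\]
This set is convex and weak-$*$ compact. On $\Lambda\times\Pi$ consider
\[
G=\int\La\phi\,d\nu+\int\phi\,d\mu_0+\int(1-\phi)\,d\nu_{\rm T}.
\]
If a triple satisfies \eqref{eq:liouville} for all $\phi\in\Pi$, then its moments are feasible for the relaxation, and $\inf_\Pi G=\mass\nu_{\rm T}\le\beta_k$. Otherwise $\inf_\Pi G=-\infty$. Since $G$ is continuous and affine in each argument and $\Lambda$ is compact, the minimax theorem \cite{Si} gives $\inf_\Pi\max_\Lambda G\le\beta_k$. So some $\phi\in\Pi$ satisfies
\[
\max_\Lambda G=\max_{\Y_0}\phi(1,\cdot)+\gamma<\delta,\qquad
\gamma:=\max\Bigl\{\frac1\alpha\max_{[0,1]\times\B_r}\La\phi,\ \max_{[0,1]\times\mathcal T_r}(1-\phi)\Bigr\}.
\]
After replacing $\phi$ by $\phi+\gamma$, we have
\[
\phi(1,\cdot)<\delta\ \text{on }\Y_0,\qquad\La\phi\le0\ \text{on }[0,1]\times\B_r,\qquad\phi\ge1\ \text{on }[0,1]\times\mathcal T_r .
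\]
Put $V(t,x)=e^{-\alpha t}\phi(e^{-\alpha t},h(x))-\delta$. Then $V(t,\cdot)\in\F_{4k}$, and $\partial_tV+wf\cdot\nabla_xV=e^{-\alpha t}\La\phi$. Hence $V$ is a certificate for $wf$ of level $R$ and of any horizon $T<\alpha^{-1}\log(1/\delta)$. Theorem~\ref{thm:lower} with $\varepsilon=0$ gives $\alpha^{-1}\log(1/\delta)\le C\log(2k)$, where $C$ depends only on the system and on $\bar r$. It remains to let $\delta\downarrow\beta_k$.

(b) We use the effective Positivstellensatz \cite[Theorem~1.7]{BM} in the following form. Given an Archimedean description of a nonempty set $\mathcal S$ in at least two variables, there are a cube $Q_0$ and a constant $C$ such that every polynomial $p$ that is positive on $\mathcal S$ has a Putinar representation of degree at most
\[
C\Bigl((1+\deg p)\,\frac{\max_{Q_0}|p|}{\min_{\mathcal S}p}\Bigr)^{C}.
\]
Let $K\subset\B_{r^*}$ be the closure of the reachable set of $f_{\rm p}$, and put $\Delta=\dist(K,\mathcal T_r)>0$. Apply Proposition~\ref{prop:dist} to $f_{\rm p}$ on a cube large enough for all three supports and their cubes $Q_0$. Take $\alpha=L$ and $\phi=P/\Delta$, which does not depend on $s$. The polynomials
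\[
(C+1)\epsilon/\Delta-\phi,\qquad-\La\phi,\qquad\phi-1
\]
are at least $\epsilon/\Delta$ on the supports of $\mu_0$, $\nu$ and $\nu_{\rm T}$ respectively. They have degree $O(\epsilon^{-2})$, and they are bounded on the cubes uniformly in $\epsilon$. Hence, for $k\ge C\epsilon^{-C}$, all three have Putinar representations of degree at most $2k$, and $\phi\in\Pi$. Applying feasible moment sequences to these representations and using \eqref{eq:liouville}, we get $\beta_k(r,L)\le C\epsilon$. Thus $\beta_k(r,L)\le Ck^{-c}$ for large $k$, which proves (b).
\end{proof}

Algorithm~1 of \cite{SK} lowers its upper bound to $r$ only when $\beta_k(r,\alpha)\le\delta$. It never tests a level that is within half the bisection tolerance of $1$. Theorem~\ref{thm:horizon}(a) therefore has the following consequence.

\begin{corollary}
Run that algorithm in exact arithmetic on a system from Theorem~\ref{thm:horizon}(a), with a fixed bisection tolerance and initial upper bound $1$. Allow $\alpha$ and $\delta$ to be chosen anew, in any way, at each test. There is a constant $C$ such that the algorithm returns the trivial bound $p^*\le\infty$ unless some test, at some order $k$, has
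\[
\alpha^{-1}\log(1/\delta)\le C\log(2k).
\]
\end{corollary}

\begin{remark}
It is suggested in \cite{SK} to return to the original coordinates once a bound on the state is known. The proof of Theorem~\ref{thm:horizon}(a) applies there as well, with $f$ in place of $wf$, for levels $\sqrt2\le R\le\bar R$. It also does not matter which function of time serves as the clock, since Theorem~\ref{thm:lower} places no restriction on the dependence on $t$.
\end{remark}

\section{Conclusion and perspectives}
The absence of a relaxation gap in \cite{SK} does not make long horizons affordable. In the worst case, extending the certified horizon by a fixed amount multiplies the required order by a fixed factor on average. This happens on an open set of planar Lotka--Volterra systems, and neither the discount factor nor the clock can prevent it. The cause is the convex inequality \eqref{c2} itself, and not its representation by sums of squares.

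The lower bound has a definite scope. It concerns a single polynomial certificate on a ball that contains escaping trajectories. It does not apply if the invariant constraints $x_i\ge0$ are found by other means and added to the state space. The proof also uses that the time change $\omega$ is largest at the origin. We do not know whether a change that accelerates the flow near the two saddles removes the obstruction. The polynomial upper bounds of Theorem~\ref{thm:upper} concern Definition~\ref{def:cert}, and we do not claim them for the discounted hierarchy. Finally, it would be interesting to determine the exact exponential growth rate of $D(T)$ for \eqref{eq:product}.

\appendix
\section{Proof of Theorem~\ref{thm:upper}(c)}

Let $[A,B]\subset(-R,R)$ be the convex hull of the closure of the reachable set. Forward invariance of that closure gives $f(A)\ge0\ge f(B)$. By part (b) we may assume $A<B$. Fix a small $\ell>0$ such that the intervals $[A-\ell,A+\ell]$ and $[B-\ell,B+\ell]$ are disjoint and lie in $(-R,R)$. We will shrink $\ell$ further, depending only on $f$, $A$ and $B$.

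\paragraph{Cutoff function} Let $m=\lceil C_3T\rceil$, where $C_3\ge1$ is chosen at the end; no other constant depends on it. Following a standard construction \cite[Chapter~1]{Ho}, convolve the Heaviside function with $m+3$ copies of the uniform density on $[0,1/(m+3)]$. The result is a nondecreasing function $\Theta\in C^{m+2}(\R)$. It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $|\Theta^{(j)}|\le(2m+6)^j$ for $j\le m+2$.

\paragraph{A smooth certificate} Put $\sigma=e^{-C_4T}$ with $C_4$ large. We construct a function $U$ with
\[
U(0,\cdot)\le0\ \text{on }[A,B],\qquad\partial_tU+f\partial_xU\le0,\qquad U(t,\pm R)=\sigma .
\]
Set $U=-1$ on $[A+\ell,B-\ell]$, and $U=\sigma$ outside $[A-\ell,B+\ell]$. We define $U$ on $[B-\ell,B+\ell]$; the construction near $A$ is its mirror image.

Suppose first that $f(B)=0$ and $\lambda=f'(B)>0$. The function
\[
\xi(x)=(x-B)\exp\int_B^x\Bigl(\frac\lambda{f(y)}-\frac1{y-B}\Bigr)dy
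\]
is analytic near $B$ and satisfies $f\xi'=\lambda\xi$. So $W=e^{-\lambda t}\xi(x)$ is constant along trajectories. For $\ell$ small, $\xi$ is holomorphic and bounded by $1$ on the disc of radius $2\ell$ about $B$, and both $\xi$ and $f$ have the sign of $x-B$ on $[B-\ell,B+\ell]$. Put
\[
\chi(x)=\Theta(2|x-B|/\ell-1),\qquad U=(1-\chi)W+\chi U_\pm,
\]
where $U_\pm$ stands for $-1$ when $x<B$ and for $\sigma$ when $x>B$. Then $\partial_tU+f\partial_xU=f\chi'\,(U_\pm-W)$. Here $f\chi'\ge0$, and $U_\pm\le W$ on the support of $\chi'$ once $C_4$ is large. The required inequalities follow.

In every other case, $f(x)\le K(x-B)^2$ on $[B,B+\ell]$ for some $K\ge0$. If the real zeros of $f$ are simple, we can take $K=0$. Choose $K$ to serve both endpoints, let $\epsilon=\min\{\ell/2,1/(4KT)\}$, and put
\[
U=-1+(1+\sigma)\,\Theta\Bigl(\frac{x-B}\epsilon-\frac tT\Bigr).
\]
Where $\Theta'\ne0$ we have $0\le x-B\le2\epsilon$, and so $f\le4K\epsilon^2\le\epsilon/T$. Hence $\partial_tU+f\partial_xU=(1+\sigma)\Theta'\cdot(f/\epsilon-1/T)\le0$.

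If both endpoints fall in the first case, set $\epsilon=\ell/2$. In all cases, Leibniz's rule and Cauchy's estimates give
\[
|\partial_x^{m+1}U|+|\partial_t\partial_x^{m+1}U|\le(Cm/\epsilon)^{m+2}.
\]

\paragraph{Polynomial approximation} Let $P(t,\cdot)$ be the polynomial of degree at most $d$ such that $P(t,0)=U(t,0)$ and $\partial_xP(t,\cdot)$ interpolates $\partial_xU(t,\cdot)$ at the $d$ Chebyshev nodes of $[-R,R]$. This operation is linear and commutes with $\partial_t$. For $d>2m$, Jackson's theorem \cite{Ch} approximates any $u\in C^m([-R,R])$ by a polynomial of degree $d-1$ with error at most $(\pi R/d)^m\max|u^{(m)}|$. The Lebesgue constant of the nodes is at most $Cd$. Consequently $P-U$ and its two first partial derivatives are bounded by
\[
Cd\,(Cm/\epsilon)^2\bigl(Cm/(\epsilon d)\bigr)^m .
\]
Take $d=\lceil C_5m/\epsilon\rceil$ with $C_5$ large. Since $1/\epsilon\le Cm$, the bound is at most $Cm^6e^{-m}$. For $C_3$ large, this is at most $\sigma/\bigl(4T(1+\max_{[-R,R]}|f|)\bigr)$. Then
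\[
V=P-\frac\sigma4-\frac{\sigma t}{4T}
\]
satisfies \eqref{c1}--\eqref{c3}. Its degree is $O(T/\epsilon)$, which is $O(T^2)$ in general and $O(T)$ when $K=0$.

\paragraph{Lower bound for the logistic equation} Let $V$ be a certificate of degree $d\ge1$ for Example~\ref{ex:one}, and put $S=\max_{[0,1]}|V(0,\cdot)|$. Let $t_0$ be the travel time from $-1/2$ to $-R$, and suppose that $\tau=T-t_0>0$. By \eqref{c1} and \eqref{c2}, $\max_{[0,1]}|V(\tau,\cdot)|\ge S$.

By Chebyshev's and Markov's inequalities, a polynomial of degree $d$ and its derivative are bounded on $[-1,1]$ by $C^d$ times the maximum modulus of the polynomial on any fixed subinterval. For $x\in[-1,-1/2]$, the forward trajectory reaches $-R$ within time $t_0$, and $\Phi_{-\tau}(x)\in[-e^{-\tau},0]$. Using $V(0,0)\le0$, we obtain
\[
0<V(\tau,x)\le V(0,\Phi_{-\tau}(x))\le e^{-\tau}C^dS .
\]
Therefore $S>0$ and
\[
S\le\max_{[0,1]}|V(\tau,\cdot)|\le C^d\max_{[-1,-1/2]}|V(\tau,\cdot)|\le C^{2d}e^{-\tau}S .
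\]
Hence $d\ge c(T-t_0)$.\qed

\begin{thebibliography}{99}
\bibitem{AJ} A.~A. Ahmadi and R.~Jungers, ``Lower bounds on complexity of Lyapunov functions for switched linear systems,'' arXiv:1504.03761, 2015.
\bibitem{AKP} A.~A. Ahmadi, M.~Krstic, and P.~A. Parrilo, ``A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2011.
\bibitem{BBL} T.~Bagby, L.~Bos, and N.~Levenberg, ``Multivariate simultaneous approximation,'' \emph{Constructive Approximation}, vol.~18, 2002.
\bibitem{BM} L.~Baldi and B.~Mourrain, ``On the effective Putinar's Positivstellensatz and moment approximation,'' \emph{Mathematical Programming}, vol.~200, 2023. arXiv:2111.11258.
\bibitem{Ch} E.~W. Cheney, \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{FG} G.~Fantuzzi and D.~Goluskin, ``Bounding extreme events in nonlinear dynamics using convex optimization,'' \emph{SIAM Journal on Applied Dynamical Systems}, vol.~19, 2020.
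\bibitem{Ho} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{KHJ} M.~Korda, D.~Henrion, and C.~N. Jones, ``Convergence rates of moment-sum-of-squares hierarchies for optimal control problems,'' \emph{Systems \& Control Letters}, vol.~100, 2017.
\bibitem{MHS} J.~Miller, D.~Henrion, and M.~Sznaier, ``Peak estimation recovery and safety analysis,'' \emph{IEEE Control Systems Letters}, vol.~5, 2021.
\bibitem{PJ} S.~Prajna and A.~Jadbabaie, ``Safety verification of hybrid systems using barrier certificates,'' in \emph{Hybrid Systems: Computation and Control}, 2004.
\bibitem{STL} C.~Schlosser, M.~Tacchi-B\'enard, and A.~Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436, 2024.
\bibitem{S} K.~Sehnalov\'a, ``On the peak estimation of scalar polynomial systems via integrability,'' arXiv:2610.26132, 2026.
\bibitem{SK} K.~Sehnalov\'a and M.~Korda, ``Bounding extreme events in dynamical systems over an infinite time horizon,'' arXiv:2609.30821, 2026.
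\bibitem{Sh} A.~A. Sherstov, ``The intersection of two halfspaces has high threshold degree,'' \emph{SIAM Journal on Computing}, vol.~42, 2013.
\bibitem{Si} M.~Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol.~8, 1958.
\bibitem{St} G.~Stengle, ``Complexity estimates for the Schm\"udgen Positivstellensatz,'' \emph{Journal of Complexity}, vol.~12, 1996.
\bibitem{TB} A.~Taveira Blomenhofer et al., ``Optimal degree bounds for sum-of-squares representations,'' arXiv:2610.24638, 2026.
\bibitem{ZZG} Y.~Zhao, T.~Zhao, and T.~Gan, ``Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity,'' arXiv:2612.03890, 2026.
\end{thebibliography}

\end{document}
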